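# Futures Trading with Transaction Costs When the Price Is Brownian to Finite Order

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transaction costs, model uncertainty, weak Brownian motion, Wiener chaos, asymptotic analysis

**Mathematics Subject Classification (2020):** 91G10, 93E20, 60H07

## Abstract

In the arithmetic Brownian model of futures trading, a small proportional cost $\lambda$ lowers expected utility by a known multiple of $\lambda^{2/3}$. We ask how much of the Brownian hypothesis this formula needs. The agent has logarithmic utility. The price has constant volatility and a drift within a fixed distance of the model drift, and its joint moments agree with the model up to order $m$. The worst such price may depend on $\lambda$. For every $m\ge2$, we show that the worst-case coefficient of $\lambda^{2/3}$ is given by the least cost of tracking a Brownian motion with polynomials of degree $m-1$ in its past. This exceeds the Brownian coefficient by at least $cm^{-3/2}$ and at most $C(\log m/m)^{3/2}$. A strict excess remains when all $m$-dimensional distributions of the price are prescribed. In that smaller class, every sufficiently narrow no-trade interval, used with Merton's consumption rule, has a worst-case loss of order at least $\lambda^{1/2}$.

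## 1 Introduction

An agent with unit capital earns interest at rate $r>0$, consumes, and trades a futures contract with price

$$F(t)=F(0)+\alpha t+\sigma B(t),\tag{1.1}$$

where $\alpha,\sigma>0$. Each contract bought or sold costs $\lambda$. The agent values a consumption rate $C$ by $\mathbb E\int_0^\infty e^{-\beta t}\log C(t)\,dt$, where $\beta>0$. If $B$ is a Brownian motion and $\lambda=0$, Merton's policy holds $\bar\theta=\alpha/\sigma^2$ contracts per unit of wealth, consumes at $\beta$ times wealth, and attains

$$v_0\triangleq\frac{\log\beta}{\beta}+\frac{r-\beta}{\beta^2}+\frac{\alpha^2}{2\beta^2\sigma^2}.$$

Janeček and Shreve [12] treat $\lambda>0$. For logarithmic utility, and under an assumption on the location of the no-trade interval, their Theorem 4.8 gives the value $v_0-\kappa\Lambda+O(\lambda^{5/6})$, where

$$\kappa\triangleq\Big(\frac9{32}\Big)^{1/3},\qquad \Lambda\triangleq\frac{\sigma^2\bar\theta^{8/3}}{\beta^2}\lambda^{2/3}.\tag{1.2}$$

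Their proof, like the argument of Rogers [16], balances two losses. A no-trade interval of width $w$ causes a displacement loss of order $w^2$ and a transaction loss of order $\lambda/w$.

To leading order, adding a bounded drift to $B$ changes neither of these losses. If the added drift has mean zero, it does not change the frictionless utility of Merton's policy either. One might therefore hope that the agent can secure $v_0-\kappa\Lambda$ whenever price changes have the right means and covariances, or at least whenever enough moments are right. We show that no finite number of moments suffices, and we measure the shortfall.

If the joint moments of $B$ are Brownian up to order $m\ge2$, the worst-case loss is $(\kappa_{m-1}+o(1))\Lambda$, where $\kappa_n$ is the value of a polynomial tracking problem (Theorem 4.2). We prove that

$$c\,n^{-3/2}\le\kappa_n-\kappa\le C\,(\log n/n)^{3/2},\qquad n\ge2\tag{1.3}$$

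(Theorem 4.1). The lower bound on the loss holds even for an agent who is told the law of the price. If only the mean is prescribed, the loss is of order $\lambda^{1/2}$ (Theorem 4.4). Prescribing all $m$-dimensional distributions still does not restore the coefficient $\kappa$, and the interval policy of [12] can then lose order $\lambda^{1/3}$ (Theorem 4.5). All these results concern logarithmic utility, constant volatility and uniformly bounded drift, and the unfavorable price may depend on $\lambda$.

The cause is a third loss, arising from covariance between the displacement and the drift. Moment conditions of order $m$ remove this term for displacements that are polynomials of degree less than $m$ in past prices. A no-trade interval produces a reflected Brownian motion, which is not a polynomial of any degree. The exponent in (1.3) is the decay rate of the tail of its Wiener chaos expansion.

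The asymptotic theory has been extended to higher orders for a stock by Choi [7], to two futures by Bichuch and Shreve [3], and to general diffusions by Soner and Touzi [17]. Cai, Rosenbaum and Tankov [5] prove lower bounds for general tracking problems. These works keep the law of the market fixed as costs vanish. Chau and Rásonyi [6] prove that optimal policies exist under model uncertainty and transaction costs. The closest estimate to Theorem 4.4 is that of Bouchard and Muhle-Karbe [4], who approximate frictionless wealth to order $\lambda^{1/2}$ and point out the role of the drift term. Ekren, Liu and Muhle-Karbe [9] find that restricting the agent to scheduled rebalancing multiplies the loss by $(12/\pi)^{1/3}$. Here the agent is unrestricted, and polynomial policies arise from the moment conditions. Such policies are related to the signature controls of [1].

We borrow three ideas. Föllmer, Wu and Yor [10] construct non-Brownian processes with Brownian $m$-dimensional distributions by perturbing the density of Wiener measure. Bounding utility through a frictionless price inside the spread is the duality method of [8], applied to small costs in [13]. Estimating a spectral tail by comparing correlated inputs is standard in the study of noise sensitivity [2].

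## 2 The model

Let $B$ be the coordinate process on the space of continuous paths starting at zero, with its right-continuous natural filtration. Write $\mathbb P_0$ for Wiener measure, and fix $\delta>0$. A *market* is a probability measure $\mathbb P$ under which

$$B(t)=\int_0^t\eta(u)\,du+W(t),\qquad|\eta|\le\delta,\tag{2.1}$$

where $\eta$ is progressively measurable and $W$ is a Brownian motion. Every market is equivalent to $\mathbb P_0$ on finite time intervals.

Let $\mathcal M_m$ be the set of markets satisfying

$$\mathbb E[B(t_1)\cdots B(t_j)]=\mathbb E_0[B(t_1)\cdots B(t_j)]$$

for all $j\le m$ and all $t_1,\dots,t_j\ge0$, not necessarily distinct. Let $\mathcal W_m\subset\mathcal M_m$ be the set of markets in which every vector $(B(t_1),\dots,B(t_m))$ has the same law as under $\mathbb P_0$. In all these classes,

$$\mathbb E\,\eta(t)=0\quad\text{for almost every }t.\tag{2.2}$$

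A *policy* $\pi$ consists of an adapted, right-continuous futures position $Y$ of finite variation and a progressively measurable consumption rate $C\ge0$. We take $X(0-)=1$ and $Y(0-)=\bar\theta$. Wealth satisfies

$$dX=Y\,dF-\lambda\,|dY|+(rX-C)\,dt,\tag{2.3}$$

and we require solvency, $X\ge\lambda|Y|$. The *loss* of $\pi$ in the market $\mathbb P$ is

$$L(\pi,\mathbb P)\triangleq v_0-\mathbb E\int_0^\infty e^{-\beta t}\log C(t)\,dt.$$

The proof of Lemma 3.2 shows that this is well defined in $(-\infty,\infty]$. For a class $\mathcal P$ of markets, set

$$\underline L(\mathcal P)\triangleq\sup_{\mathbb P\in\mathcal P}\inf_\pi L(\pi,\mathbb P),\qquad\overline L(\mathcal P)\triangleq\inf_\pi\sup_{\mathbb P\in\mathcal P}L(\pi,\mathbb P).$$

The first is the worst-case loss of an agent who knows the market, and the second is that of an agent who does not. Clearly $\underline L\le\overline L$.

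## 3 Properties of the loss

### 3.1 Scaling and zero transaction cost

Replacing $(F,Y,\lambda)$ by $(F/\sigma,\sigma Y,\lambda/\sigma)$ changes none of $X$, $\delta$ and $\Lambda$. This is the homotheticity of type II in [12]. **From now on we take $\sigma=1$, so that $\bar\theta=\alpha$.**

By (2.2), Merton's policy earns exactly $v_0$ in every market of $\mathcal M_1$ when $\lambda=0$. It is optimal under $\mathbb P_0$. Hence the worst-case loss in each of our classes is zero in the absence of transaction costs.

### 3.2 Three sources of loss

We describe policies through the wealth per contract $s=X/Y$, and write $\theta=Y/X$.

**Lemma 3.1** *Let $\tau\in(0,\infty]$ be a stopping time. Let $s$ be an adapted càdlàg process with $s(0)=1/\alpha$ and with values in $[1/(2\alpha),2/\alpha]$ on $[0,\tau)$. Suppose that the process $A$ defined by*

$$dA=dF-ds+(r-\beta)s\,dt$$

*has finite variation. For small $\lambda$ there is a policy $\pi$ with $C=\beta X$, with $X/Y=s$ before $\tau$, and with $Y=0$ from $\tau$ on. In every market,*

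$$\beta L(\pi,\mathbb P)=\mathbb E\int_0^\infty e^{-\beta t}\Big[\tfrac12(\theta-\alpha)^2dt+dK-\theta\eta\,dt\Big].\tag{3.1}$$

*Here $K$ is nondecreasing, and $dK=(1+O(\lambda))\,\lambda\,\theta(t-)\theta(t)\,|dA|$ before $\tau$. It has a jump of size $O(\lambda)$ at $\tau$ and is constant afterwards.*

PROOF: Let $A=A^+-A^-$ be the Jordan decomposition. Before $\tau$, define $Y$ by

$$dY(t)=Y(t-)\Big(\frac{dA^+(t)}{s(t)+\lambda}-\frac{dA^-(t)}{s(t)-\lambda}\Big).$$

A jump multiplies $Y$ by $(s(t-)\pm\lambda)/(s(t)\pm\lambda)$, so $Y$ stays positive. Since $s\,dY+\lambda|dY|=Y(t-)\,dA$, the product rule shows that $X=sY$ solves (2.3). The policy is solvent because $s>\lambda$. Itô's formula gives

$$d\log X=\big(r-\beta+\theta(\alpha+\eta)-\tfrac12\theta^2\big)dt+\theta\,dW-dK.$$

The continuous part of $dK$ is that of $\lambda|dY|/X$, and the jumps are $-\log(1-\lambda|\Delta Y|/X(t-))$. This gives the description of $K$. Integrating $e^{-\beta t}\log(\beta X)$ gives (3.1). ◇

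The first two terms in (3.1) are the displacement and transaction losses. The third vanishes under $\mathbb P_0$. In $\mathcal M_1$ we may subtract any constant from $\theta$ in that term, by (2.2).

### 3.3 A bound for all policies

**Lemma 3.2** *Suppose $\Phi(0)=0$, $|\Phi|\le\lambda$ and $d\Phi=\hat b\,dt+\hat\nu\,dB$, where $\hat b$ is bounded and $|\hat\nu|\le1/2$. Set*

$$\vartheta\triangleq\eta+\frac{\alpha+\hat b-r\Phi}{1+\hat\nu}.$$

*Then every policy satisfies*

$$\beta L(\pi,\mathbb P)\ge\mathbb E\int_0^\infty e^{-\beta t}\,\tfrac12(\alpha^2-\vartheta^2)\,dt.\tag{3.2}$$

PROOF: The process $\tilde X=X+\Phi Y$ is nonnegative. Since $\Phi\,dY\le\lambda|dY|$,

$$d\tilde X\le Y(1+\hat\nu)(\vartheta\,dt+dW)+(r\tilde X-C)\,dt.$$

Let $\zeta(t)=\exp\big(-rt-\int_0^t\vartheta\,dW-\frac12\int_0^t\vartheta^2du\big)$. Then $\zeta\tilde X+\int\zeta C\,dt$ is a nonnegative local supermartingale, so $\mathbb E\int_0^\infty\zeta C\,dt\le1$. The inequality $\log x\le x-1$ gives

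$$e^{-\beta t}\log C\le e^{-\beta t}(\log\beta-\beta t-\log\zeta-1)+\zeta C/\beta.$$

Integrate and take expectations. ◇

### 3.4 Markets built from blocks

A *perturbation* on $[0,T]$ is a bounded functional $H$ of the path that is Lipschitz in the supremum norm and satisfies $\mathbb E_0H=0$. Its Malliavin derivative is bounded by its Lipschitz constant $\operatorname{Lip}(H)$. The Clark–Ocone formula [15] therefore gives

$$H=\int_0^Tg(u)\,dB(u),\qquad|g|\le\operatorname{Lip}(H).$$

We call $g$ the *integrand* of $H$.

For $h>0$, cut the path into rescaled blocks

$$B_k(u)\triangleq h^{-1}\big(B(t_k+h^2u)-B(t_k)\big),\qquad t_k\triangleq kTh^2,\quad0\le u\le T.\tag{3.3}$$

For $\varepsilon>0$ with $\varepsilon\|H\|_\infty\le1/2$, let $\mathbb P^{h,\varepsilon}$ be the measure under which the blocks are independent, each with density $1+\varepsilon H$ relative to Wiener measure. By Girsanov's theorem, the drift of $B$ is

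$$\eta(t_k+h^2u)=\frac\varepsilon h\cdot\frac{g(u,B_k)}{1+\varepsilon H_u(B_k)},\qquad H_u\triangleq\mathbb E_0[H\mid\mathcal F_u].\tag{3.4}$$

Thus $\mathbb P^{h,\varepsilon}$ is a market if $2\varepsilon\operatorname{Lip}(H)\le\delta h$.

**Lemma 3.3** *Such a market belongs to $\mathcal M_m$ if $H$ is orthogonal to every polynomial of degree at most $m$ in values of the path. It belongs to $\mathcal W_m$ if*

$$\mathbb E_0\big[H\,f(B(u_1),\dots,B(u_m),B(T))\big]=0\tag{3.5}$$

*for all $u_1,\dots,u_m\in[0,T]$ and all bounded Borel functions $f$.*

PROOF: A product of at most $m$ values of $B$ is a sum of products over blocks, in which each factor is a polynomial of degree at most $m$ in one block. The first claim follows by independence. A vector of $m$ values of $B$ depends on each block only through its endpoint and at most $m$ other values. Under (3.5), these have their Wiener joint law. ◇

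## 4 Main results

### 4.1 Prescribed moments

A *tracker of degree $n\ge1$* consists of a mesh $\Delta>0$, a horizon $T=N\Delta$, and random variables $y_0,\dots,y_N$. We require that $y_0=0$, that $y_N=B(T)$, and that $y_j$ be a polynomial of degree at most $n$ in $B(\Delta),\dots,B(j\Delta)$. The tracking error is $\xi(u)=B(u)-y_{\lfloor u/\Delta\rfloor}$, and the cost is

$$J\triangleq\frac1T\,\mathbb E_0\Big[\frac12\int_0^T\xi^2(u)\,du+\sum_{j=1}^N|y_j-y_{j-1}|\Big].\tag{4.1}$$

Let $\kappa_n$ be the infimum of $J$ over all trackers of degree $n$. It involves no model parameters. The theorems below are proved in Section 5.

**Theorem 4.1 (Tracking cost)** *There are absolute constants $c,C>0$ such that*

$$c\,n^{-3/2}\le\kappa_n-\kappa\le C\,(\log n/n)^{3/2},\qquad n\ge2.$$

*The first two values are $\kappa_1=\kappa_2=(6/\pi)^{1/3}\kappa$.*

**Theorem 4.2 (Worst-case loss)** *For every $m\ge2$ and every $\delta>0$,*

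$$\lim_{\lambda\downarrow0}\frac{\underline L(\mathcal M_m)}{\Lambda}=\lim_{\lambda\downarrow0}\frac{\overline L(\mathcal M_m)}{\Lambda}=\kappa_{m-1}.$$

Together these say how many moments the formula of [12] requires.

**Corollary 4.3** *For small $\varepsilon>0$, let $m(\varepsilon)$ be the least $m\ge2$ for which $\lim_{\lambda\downarrow0}\overline L(\mathcal M_m)/\Lambda\le\kappa+\varepsilon$. Then, for absolute constants $c,C>0$,*

$$c\,\varepsilon^{-2/3}\le m(\varepsilon)\le C\,\varepsilon^{-2/3}\log(1/\varepsilon).$$

For $m=1$ the order of the loss changes.

**Theorem 4.4 (Prescribed mean)** *Both $\underline L(\mathcal M_1)$ and $\overline L(\mathcal M_1)$ equal $\alpha^2\beta^{-2}\sqrt{\delta\lambda}+O(\lambda)$.*

### 4.2 Prescribed distributions

For $w_1,w_2>0$, let $\pi(w_1,w_2)$ be the policy that consumes at rate $\beta X$ and keeps $\theta$ in $[\bar\theta(1-w_1),\bar\theta(1+w_2)]$ by minimal trading. Put $w=w_1+w_2$.

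**Theorem 4.5 (Weak Brownian prices)** *Fix $m\ge1$ and $\delta>0$.*

*(a) We have $\liminf_{\lambda\downarrow0}\underline L(\mathcal W_m)/\Lambda>\kappa$.*

*(b) There are $c,w_0,\lambda_0>0$, depending on $m$, $\delta$ and the model parameters, such that for $w\le w_0$ and $\lambda\le\lambda_0$,*

$$\sup_{\mathbb P\in\mathcal W_m}L\big(\pi(w_1,w_2),\mathbb P\big)\ge c\Big(w+\frac\lambda w\Big).$$

Thus the term of order $w^2$ in [12, Corollary 4.6] becomes a term of order $w$. The width $\lambda^{1/3}$ used there loses order at least $\lambda^{1/3}$, and every width $w\le w_0$ loses at least $2c\lambda^{1/2}$. For $m\ge2$, Theorem 4.2 supplies other policies that lose only $O(\lambda^{2/3})$ throughout $\mathcal W_m$.

**Remark 4.6** Theorem 4.1 determines the exponent $3/2$ but leaves a logarithmic gap. Theorem 4.5(a) does not identify the coefficient for $\mathcal W_m$. For $m\ge2$, the corresponding upper limit is at most $\kappa_{m-1}$.

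**Remark 4.7** Constants in $O(\cdot)$ terms may depend on $\alpha,\beta,r,\delta$ and on objects fixed before $\lambda$ is sent to zero, such as a tracker or a perturbation. They do not depend on $\lambda$, $h$, time, the block index or the market.

## 5 Proofs

We use the following facts about Wiener chaos [15, Chapter 1]. Let $\Pi_n$ be the orthogonal projection onto the chaoses of order at most $n$. Its range is the closure of the polynomials of degree at most $n$ in values of $B$, and it commutes with conditioning on any family of increments of $B$. Itô integration raises the order of a chaos by one.

For $0<\rho<1$, let $U_\rho$ multiply the $k$th chaos by $\rho^k$. Mehler's formula states that $U_\rho f(B)=\mathbb E[f(B')\mid B]$, where $(B,B')$ is a pair of Brownian motions with correlation $\rho$. In particular, $U_\rho$ is a contraction in $L^1$.

We also use the fact that the Skorokhod map on an interval, which sends a continuous path to its reflected version, is Lipschitz in the supremum norm [14].

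### 5.1 Chaos estimates for reflected Brownian motion

In this subsection and the next, $B$ is a two-sided Brownian motion. Its reflection in $[-a,a]$ satisfies

$$dz=dB-d\ell^++d\ell^-,$$

where $\ell^\pm$ increases only when $z=\pm a$. Solutions from different starting points coincide once the oscillation of $B$ exceeds $2a$. Starting in the remote past therefore defines a stationary solution that is a functional of the past increments. Its marginal law is uniform. Itô's formula for $z^2$ shows that $\ell\triangleq\ell^++\ell^-$ grows at mean rate $1/(2a)$.

For $a=1$, let $\gamma_k$ be the squared norm of the $k$th chaos component of $z(0)$, and put $R(\rho)=\sum_k\gamma_k\rho^k$. For general $a$, these quantities are multiplied by $a^2$.

**Lemma 5.1** *There are $c,C>0$ such that, for all small $\varepsilon>0$ and all $n\ge1$,*

$$c\,\varepsilon^{3/2}\le Q(\varepsilon)\triangleq R(1-\varepsilon)-\tfrac13+\tfrac23\varepsilon\le C\varepsilon^{3/2},\tag{5.1}$$

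$$c\,n^{-3/2}\le\sum_{k>n}\gamma_k\le Cn^{-3/2}.\tag{5.2}$$

PROOF: Put $\rho=1-\varepsilon$. Let $z,z'$ be the stationary reflections in $[-1,1]$ of Brownian motions $B,B'$ with correlation $\rho$, and let $D=z-z'$. By Mehler's formula, $R(\rho)=\mathbb E[zz']$. Consider the symmetric $C^2$ function

$$G(x,x')=|x-x'|^3+6xx'-\tfrac32\big(x^2+x'^2+x^2x'^2\big).$$

It satisfies $G_x(\pm1,x')=0$, so Itô's formula for $G(z,z')$ has no boundary terms. Moreover,

$$\tfrac12(G_{xx}+G_{x'x'})+\rho G_{xx'}=6\varepsilon|x-x'|-3-\tfrac32(x^2+x'^2)+6\rho(1-xx').$$

By stationarity, this has mean zero at $(z,z')$. Since $\mathbb Ez^2=1/3$, we obtain

$$\rho R(\rho)=\rho-\tfrac23+\varepsilon\,\mathbb E|D|,\qquad Q(\varepsilon)=\frac\varepsilon\rho\Big(\mathbb E|D|-\frac{2\varepsilon}3\Big).\tag{5.3}$$

The first identity gives $\mathbb ED^2=\frac23-2R(\rho)\le4\varepsilon/(3\rho)$. Hence $\mathbb E|D|\le C\sqrt\varepsilon$.

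For the reverse bound, write $B$ and $B'$ as $\sqrt{1-\varepsilon/2}\,W_1\pm\sqrt{\varepsilon/2}\,W_2$, with $W_1,W_2$ independent Brownian motions. For small $\varepsilon$, the event $\{|z(0)|\vee|z'(0)|\le1/2\}$ has probability at least $1/4$. It is independent of the event

$$\Big\{\sup_{[0,1]}|W_1|\le\tfrac14,\quad\sup_{[0,1]}|W_2|\le2,\quad W_2(1)\ge1\Big\},$$

which has a fixed positive probability. When both occur and $\varepsilon$ is small, neither process meets the boundary during $[0,1]$, so $D(1)-D(0)\ge\sqrt{2\varepsilon}$. Thus $2\mathbb E|D|\ge\mathbb E|D(1)-D(0)|\ge c\sqrt\varepsilon$. Now (5.1) follows from (5.3).

By (5.1) and monotone convergence, $\sum k\gamma_k=2/3$. Hence $Q(\varepsilon)=\sum\gamma_kq_k$, where $q_k=(1-\varepsilon)^k-1+k\varepsilon$ satisfies

$$(k\varepsilon-1)^+\le q_k\le\min(k\varepsilon,k^2\varepsilon^2).$$

Taking $\varepsilon=2/n$ proves the upper bound in (5.2). Summing that bound over dyadic ranges gives

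$$\sum_{k\le n}k^2\gamma_k\le Cn^{1/2},\qquad\sum_{k>n}k\gamma_k\le Cn^{-1/2}.$$

Now take $\varepsilon=1/(Mn)$ for a large integer $M$, and split the series for $Q$ at $n$ and $M^2n$. This gives

$$c\,\varepsilon^{3/2}\le2CM^{-1/2}\varepsilon^{3/2}+M\sum_{k>n}\gamma_k.$$

Fixing $M$ large enough proves the lower bound in (5.2). ◇

### 5.2 Proof of Theorem 4.1

Take $a=(3/2)^{1/3}$, so that $\kappa=a^2/2$ and $1/(2a)=a^2/3$. Let $z$ be the stationary reflection in $[-a,a]$, and put $f(x)=a^2x-x^3/3$. Then $|f|\le1$ on $[-a,a]$ and $f'(\pm a)=0$. Consequently,

$$df(z)=-z\,du+f'(z)\,dB,\qquad\mathbb E\big[f'(z)-\tfrac12z^2\big]=\kappa.\tag{5.4}$$

*Lower bound.* Every tracker has $\xi(0)=\xi(T)=0$. The product rule for $f(z)\xi$ therefore gives

$$\mathbb E\sum_j|y_j-y_{j-1}|\ge\mathbb E\sum_jf(z(j\Delta))(y_j-y_{j-1})=\mathbb E\int_0^T\big(f'(z)-z\xi\big)\,du.$$

Completing the square, and noting that $\xi(u)$ lies in the range of $\Pi_n$, we find

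$$J\ge\kappa+\frac1{2T}\int_0^T\mathbb E(\xi-z)^2\,du\ge\kappa+\frac{a^2}2\sum_{k>n}\gamma_k.$$

The lower bound follows from (5.2).

*Upper bound.* Write $\omega_j=B(j\Delta)-B((j-1)\Delta)$ and $\xi_j=\xi(j\Delta)$. Then $J=\Delta/4+S/T$, where

$$S\triangleq\frac\Delta2\sum_{j=1}^{N-1}\mathbb E\xi_j^2+\sum_{j=1}^N\mathbb E|\omega_j-\xi_j+\xi_{j-1}|,\qquad\xi_0=\xi_N=0.\tag{5.5}$$

Let $\xi^*$ be a stationary process formed by the time shifts of a functional of past increments in the range of $\Pi_n$. Setting $\xi_j=\mathbb E[\xi^*(j\Delta)\mid\omega_1,\dots,\omega_N]$ for $0<j<N$ defines a tracker of degree $n$. Apply Jensen's inequality in (5.5) and let $N\to\infty$. The two end terms stay bounded, so

$$\kappa_n\le\tfrac12\mathbb E\,\xi^*(0)^2+\frac\Delta4+\frac1\Delta\,\mathbb E\big|B(\Delta)-\xi^*(\Delta)+\xi^*(0)\big|.\tag{5.6}$$

Choose $\xi^*=\rho^{-1}\Pi_nU_\rho z$. It differs from $\rho^{-1}U_\rho z$ by at most $\rho^n$ in $L^2$. Since $U_\rho B(\Delta)=\rho B(\Delta)$,

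$$B(\Delta)-\rho^{-1}U_\rho\big(z(\Delta)-z(0)\big)=\rho^{-1}U_\rho\int_0^\Delta(d\ell^+-d\ell^-).$$

The right side has $L^1$ norm at most $a^2\Delta/(3\rho)$. Therefore

$$\kappa_n\le\frac{a^2R(\rho^2)}{2\rho^2}+\frac{a^2}{3\rho}+\frac\Delta4+\frac{2\rho^n}\Delta.$$

With $\rho=1-\varepsilon$, (5.1) shows that the first two terms add up to

$$a^2\Big(\frac16-\frac\varepsilon3\Big)+a^2\Big(\frac13+\frac\varepsilon3\Big)+O(\varepsilon^{3/2})=\kappa+O(\varepsilon^{3/2}).$$

For large $n$, take $\varepsilon=4n^{-1}\log n$ and $\Delta=n^{-2}$. Enlarging $C$ covers the remaining $n\ge2$.

*Degrees one and two.* Given a tracker $y$ of degree two, the tracker $-y(-B)$ has the same cost. By convexity, their average costs no more, and it is linear in $B$. We may thus assume that every $y_j-y_{j-1}$ is a centered Gaussian variable.

Let $x(u)=\|\xi(u)\|_2$. Between grid times, $x'=1/(2x)$. At time $j\Delta$, the function $x$ falls by at most $\|y_j-y_{j-1}\|_2=\sqrt{\pi/2}\;\mathbb E|y_j-y_{j-1}|$. Since $x(0)=x(T)=0$,

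$$J\ge\frac1T\int_0^T\Big(\frac{x^2}2+\frac1{x\sqrt{2\pi}}\Big)du\ge\frac32(2\pi)^{-1/3}=(6/\pi)^{1/3}\kappa.$$

Conversely, let $\xi^*$ be the stationary solution of $d\xi^*=-\xi^*du/(2x^2)+dB$, with the constant $x=(2\pi)^{-1/6}$. It has variance $x^2$, and letting $\Delta\downarrow0$ in (5.6) gives the matching upper bound for $\kappa_1$. ◇

The last tracker is a discretization of exponential smoothing, which is familiar from problems with quadratic trading costs [11].

### 5.3 Proof of Theorem 4.2: the upper bound

In this subsection and the next, set

$$n=m-1,\qquad h=(\lambda/\alpha^2)^{1/3},\qquad\text{so that}\quad\Lambda=\alpha^4h^2/\beta^2.\tag{5.7}$$

Fix a tracker of degree $n$ with cost $J$, and run it on each block (3.3):

$$Z(t_k+h^2u)\triangleq h\,\xi(u,B_k),\qquad0\le u<T.$$

Then $Z=B-\hat y$, where $\hat y$ is a step process that jumps by $h(y_j-y_{j-1})(B_k)$ at time $t_k+jh^2\Delta$, for $1\le j\le N$.

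Let $\mathbb P\in\mathcal M_m$. Between consecutive grid times $t'<t''$, the value of $\hat y$ is a polynomial $q$ of degree at most $m-1$ in values of $B$ up to time $t'$. The moment conditions give $\mathbb E[q(B(t)-B(t'))]=0$ for $t\ge t'$, and $\mathbb EB^2(t)=t$. By (2.1), it follows that $\mathbb E[q\eta(t)]=\mathbb E[B(t)\eta(t)]=0$ for almost every $t\in(t',t'')$. Thus

$$\mathbb E[Z(t)\eta(t)]=0\quad\text{for almost every }t.\tag{5.8}$$

Each $B_k$ is uniformly within $\delta Th$ of a $\mathbb P$-Brownian motion. Since the tracker is polynomial, every moment of $\sup_u|\xi(u,B_k)|$ is bounded, and

$$\mathbb E\Big[\frac12\int_0^T\xi^2(u,B_k)\,du+\sum_j|y_j-y_{j-1}|(B_k)\Big]=TJ+O(h).\tag{5.9}$$

The choice $s=1/\alpha+Z$ would leave a term $\alpha^3Z^2$ in $\theta=1/s$, and (5.8) does not control that term. We cancel it with a small amount of extra trading. Divide each grid interval into $\lceil h^{-1/2}\rceil$ equal parts, and let $\hat t$ be the last division point not exceeding $t$. Apply Lemma 3.1 with

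$$s(t)=\frac1\alpha+Z(t)+\alpha Z^2(\hat t),\qquad\tau=\inf\{t:|Z(t)|>h^{1/2}\}.$$

This policy does not depend on $\mathbb P$. Markov's inequality with the 24th moment, summed over blocks, gives $\mathbb P(\tau\le t)\le C(1+t)h^{10}$. For $t<\tau$,

$$\theta(t)=\alpha-\alpha^2Z(t)+\alpha^3\big(Z^2(t)-Z^2(\hat t)\big)+O\big(|Z(t)|^3+|Z(\hat t)|^3\big).$$

We also have $\|Z(t)-Z(\hat t)\|_4=O(h^{5/4})$. Hölder's inequality now yields

$$\|\theta(t)-\alpha+\alpha^2Z(t)\|_2\le C(1+t)h^{9/4}.\tag{5.10}$$

By (2.2), (5.8) and (5.10), the third term of (3.1) contributes $O(h^{9/4})$. By (5.10), the integrand in the first term may be replaced by $\frac12\alpha^4Z^2$, with a smaller error.

For the second term, note that before $\tau$,

$$dA=d\hat y-\alpha\,d\big(Z^2(\hat t)\big)+O(1)\,dt,\qquad dK=\lambda\alpha^2\big(1+O(h^{1/2})\big)|dA|.$$

In each block, $Z^2(\hat t)$ has $O(h^{-1/2})$ jumps, each of mean absolute size $O(h^2)$. These jumps contribute $O(\lambda h^{-1/2})=O(h^{5/2})$ to (3.1). The $dt$ term and the closing trade contribute $O(\lambda)$.

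Since $\lambda\alpha^2h=\alpha^4h^4$, (5.9) shows that $\frac12\alpha^4Z^2$ and the jumps of $\hat y$ together contribute at most $e^{-\beta t_k}\alpha^4h^4(TJ+O(h^{1/2}))$ in block $k$. Finally, $\sum_ke^{-\beta t_k}=(1+O(h^2))/(\beta Th^2)$. Hence

$$\overline L(\mathcal M_m)\le J\Lambda+O(h^{9/4}).$$

Taking the infimum over trackers gives $\limsup_{\lambda\downarrow0}\overline L(\mathcal M_m)/\Lambda\le\kappa_n$. ◇

### 5.4 Proof of Theorem 4.2: the lower bound

A *test process* on $[0,T]$ is an adapted process $\varphi$ satisfying

$$|\varphi|\le1,\qquad\varphi(0)=\varphi(T)=0,\qquad d\varphi=b\,du+\nu\,dB,$$

with $b$ and $\nu$ bounded.

**Proposition 5.2** *Let $\varphi$ be a test process. Let $H$ be a perturbation with integrand $g$ and with $\mathbb E_0[HB(T)]=0$. Take $h$ as in (5.7) and $\varepsilon=\alpha^2h^2$. For small $\lambda$, the measure $\mathbb P^{h,\varepsilon}$ is a market, and*

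$$\inf_\pi L(\pi,\mathbb P^{h,\varepsilon})\ge\frac\Lambda T\,\mathbb E_0\int_0^T\Big(\nu-\frac12(b+g)^2\Big)du+O(\lambda).\tag{5.11}$$

PROOF: By (3.4), $\eta=\alpha^2hg+O(h^3)$, so $|\eta|\le\delta$ for small $\lambda$. Apply Lemma 3.2 with $\Phi(t_k+h^2u)=\lambda\varphi(u,B_k)$. Then $\hat b=\alpha^2hb$ and $\hat\nu=\alpha^2h^2\nu$. Uniformly in time and in the path,

$$\vartheta=\alpha+\alpha^2h(b+g)-\alpha^3h^2\nu+O(h^3),$$

$$\tfrac12(\alpha^2-\vartheta^2)=-\alpha^3h(b+g)+\alpha^4h^2\Big(\nu-\frac12(b+g)^2\Big)+O(h^3).$$

The last expression is $O(h)$. In each block we may therefore replace the density $1+\varepsilon H$ by $1$ and the discount factor by $e^{-\beta t_k}$, at a total cost of $O(h^3)$ in (3.2). The term of order $h$ then disappears, because

$$\mathbb E_0\int_0^Tb\,du=0,\qquad\mathbb E_0\int_0^Tg\,du=\mathbb E_0[HB(T)]=0.$$

Summing over blocks gives (5.11). ◇

In the rest of this subsection, expectations are under $\mathbb P_0$, and $\mathbb E_u$ denotes conditioning on $\mathcal F_u$.

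*Choice of the perturbation.* Given $\varphi$, the variable

$$H^*=-\int_0^T(b-\Pi_nb)\,dB$$

satisfies $\Pi_mH^*=0$. We claim that it is an $L^2$ limit of perturbations with the same property.

First condition $H^*$ on the increments over a fine dyadic grid. The result is close to $H^*$ and is orthogonal to the finite-dimensional space $V$ of polynomials of degree at most $m$ in those increments. Next approximate it by a $C_c^\infty$ function of the increments. Because $C_c^\infty$ is dense, it contains a system biorthogonal to a basis of $V$. Subtracting a small combination of that system restores orthogonality to $V$. Since $\Pi_m$ commutes with conditioning on the grid, the resulting perturbation $H$ satisfies $\Pi_mH=0$. This proves the claim.

By the Itô isometry, the integrands converge to $-(b-\Pi_nb)$. Lemma 3.3 and Proposition 5.2 therefore give

$$\liminf_{\lambda\downarrow0}\frac{\underline L(\mathcal M_m)}\Lambda\ge\Gamma(\varphi)\triangleq\frac1T\,\mathbb E\int_0^T\Big(\nu-\frac12(\Pi_nb)^2\Big)du.\tag{5.12}$$

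*Choice of the test process.* It remains to show that $\sup_\varphi\Gamma(\varphi)\ge\kappa_n$. Fix $\Delta<1$ and $N\ge3$, and minimize $S$ in (5.5) over trackers of degree $n$ on this grid. The problem is finite-dimensional, convex and coercive. From now on, $(\xi_j)$ denotes a minimizer and $S$ its value. By the definition of $\kappa_n$, we have $S\ge T(\kappa_n-\Delta/4)$.

The subgradient condition provides functions $\psi_j$ of $\omega_1,\dots,\omega_j$, for $1\le j\le N$, with the following properties. Each satisfies $|\psi_j|\le1$ and equals the sign of $\omega_j-\xi_j+\xi_{j-1}$ wherever that is nonzero. Moreover,

$$\Pi_n\mathbb E_{j\Delta}[\psi_j-\psi_{j+1}]=\Delta\cdot\xi_j,\qquad1\le j<N.\tag{5.13}$$

Summation by parts in (5.5) then gives

$$S=\sum_{j=1}^N\mathbb E[\psi_j\omega_j]-\frac\Delta2\sum_{j=1}^{N-1}\mathbb E\xi_j^2.\tag{5.14}$$

Set $\tilde\psi_1=\tilde\psi_{N+1}=0$, and $\tilde\psi_j=\psi_j$ otherwise. On the $j$th grid interval, define

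$$\varphi(u)=\mathbb E_u\big[(1-x)\tilde\psi_j+x\tilde\psi_{j+1}\big],\qquad u=(j-1+x)\Delta,\quad0\le x\le1.$$

This is a continuous Itô process, bounded by $1$ and vanishing at $0$ and $T$. On the $j$th interval,

$$b(u)=\frac{\mathbb E_u[\tilde\psi_{j+1}-\tilde\psi_j]}\Delta,\qquad\mathbb E\int_{(j-1)\Delta}^{j\Delta}\nu\,du=\frac12\mathbb E\big[(\tilde\psi_j+\tilde\psi_{j+1})\omega_j\big].\tag{5.15}$$

The second formula holds because the martingale integrand of any square-integrable function $\psi$ of the grid increments has constant mean $\mathbb E[\psi\omega_j]/\Delta$ on this interval.

The coefficient $\nu$ need not be bounded. It becomes bounded if we replace $\psi_2,\dots,\psi_N$ by Lipschitz approximations bounded by $1$. By (5.15), $\Gamma$ is continuous under $L^2$ approximation of these functions. Hence (5.12) holds for our $\varphi$.

For $1<j<N$, (5.13) and (5.15) give $\Pi_nb(u)=-\mathbb E_u\xi_j$ on the $j$th interval, and

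$$\mathbb E\int_{(j-1)\Delta}^{j\Delta}\nu\,du=\mathbb E[\psi_j\omega_j]-\frac\Delta2\mathbb E[\xi_j\omega_j].$$

The contributions of the first and last intervals are bounded in terms of $\Delta$ alone. Also $|\mathbb E[\xi_j\omega_j]|\le\sqrt\Delta\,(1+\mathbb E\xi_j^2)$. Using Jensen's inequality, (5.14) and (5.5), we obtain

$$T\,\Gamma(\varphi)\ge S-\frac\Delta2\sum_j|\mathbb E[\xi_j\omega_j]|-C(\Delta)\ge(1-\sqrt\Delta)S-\sqrt\Delta\,T-C(\Delta),$$

where $C(\Delta)$ does not depend on $N$. Divide by $T$, let $N\to\infty$, and then let $\Delta\downarrow0$. This proves $\liminf_{\lambda\downarrow0}\underline L(\mathcal M_m)/\Lambda\ge\kappa_n$. Since $\underline L\le\overline L$, Theorem 4.2 follows. ◇

### 5.5 Proof of Theorem 4.4

Now take $h=\sqrt{\lambda/\delta}$. Let $Z$ be the reflection of $B$ in $[-h,h]$, started at zero, with total regulator $\ell$. Put $p(x)=(2hx-x|x|)/h^2$. On $[-h,h]$,

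$$|p|\le1,\qquad p(\pm h)=\pm1,\qquad\lambda p'(x)=2\delta(h-|x|).$$

For the upper bound, use Lemma 3.1 with $s=1/\alpha+Z$ and $\tau=\infty$. Since $\theta-\alpha=-\alpha^2Z+O(\lambda)$, every market in $\mathcal M_1$ satisfies

$$\beta L\le\alpha^2(1+O(h))\,\mathbb E\int_0^\infty e^{-\beta t}\big(\delta|Z|\,dt+\lambda\,d\ell\big)+O(\lambda).$$

Itô's formula for $P(x)=\int_0^xp$ gives

$$\delta|Z|\,dt+\lambda\,d\ell=\delta h\,dt+\lambda p(Z)\,dB-\lambda\,dP(Z).$$

The last two terms have discounted expectation $O(\lambda)$. As $\delta h=\sqrt{\delta\lambda}$, the upper bound follows.

For the lower bound, use Girsanov's theorem to construct the market with $\eta=\delta\operatorname{sgn}Z$. It is invariant under $B\mapsto-B$, so it belongs to $\mathcal M_1$. Apply Lemma 3.2 with $\Phi=\lambda p(Z)$. Since $p'$ is Lipschitz and vanishes at $\pm h$, we have $\hat b=-\eta$ and $\hat\nu=2\delta(h-|Z|)$. Hence

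$$\tfrac12(\alpha^2-\vartheta^2)=\alpha(\alpha-\eta)\hat\nu+O(\lambda).$$

By symmetry, $\mathbb E[\eta\hat\nu]=0$. Itô's formula for a primitive of $x|x|-hx$ shows that

$$\mathbb E\int_0^\infty e^{-\beta t}\big(|Z|-h/2\big)\,dt=O(h^2).$$

Thus $\mathbb E\int_0^\infty e^{-\beta t}\hat\nu\,dt=\delta h/\beta+O(\lambda)$, and (3.2) gives the lower bound. ◇

### 5.6 Proof of Theorem 4.5

We need a perturbation that is invisible to any $m$ observations but whose integrand is correlated with the reflected process. For $x\in[-1,1]$, let $z^x$ be the reflection of $x+B$ in $[-1,1]$.

**Lemma 5.3** *For each $m$ there is a perturbation $H_0$ on some interval $[0,T_0]$ that satisfies (3.5) and whose integrand $g_0$ satisfies*

$$\mathbb E_0\int_0^{T_0}g_0\,z^x\,du\ge\frac12\qquad\text{for all }x\in[-1,1].\tag{5.16}$$

PROOF: Take $T_0=m+4$. By Itô's formula, $\int_0^{T_0}z^x\,dB$ equals the path functional

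$$I_x\triangleq\tfrac12\big(z^x(T_0)^2-x^2-T_0\big)+\ell(T_0).$$

This functional is jointly continuous in $x$ and the path. To see this, fix both, and divide time into finitely many intervals on each of which $z^x$ stays away from one of the two barriers. The same division works for all nearby data. On each interval, the increment of $\ell$ is the absolute increment of $B-z^x$, which depends continuously on the data.

For $E\subset\{1,\dots,m+1\}$, define a piecewise linear path $\omega^E$ as follows. It falls from $0$ to $-3$ on $[0,1]$ and returns to $0$ on $[1,2]$. For $1\le i\le m+1$, on $[i+1,i+2]$ it is a tent of height $1/2$ if $i\in E$, and is zero otherwise. On the last unit interval it falls from $0$ to $-3$.

For every $x$ and $E$, the reflected path is at $1$ at time $2$ and at $-1$ at time $T_0$. The first tent adds $1/2$ to $\ell^+$ and causes the final fall to add an extra $1/2$ to $\ell^-$. Later tents add nothing. Therefore $I_x(\omega^E)=I_x(\omega^\emptyset)+\mathbf 1_{\{E\ne\emptyset\}}$, and

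$$\sum_E(-1)^{|E|+1}I_x(\omega^E)=1.\tag{5.17}$$

Let $\Xi$ be a random path whose density $\chi$ relative to Wiener measure is proportional to $(\rho-\|\omega\|_\infty)^+$, for a small $\rho>0$. By the Cameron–Martin formula, $\Xi+\omega^E$ has density

$$p_E(\omega)=\chi(\omega-\omega^E)\exp\Big(\int\dot\omega^E\,d\omega-\frac12\int(\dot\omega^E)^2\,du\Big).$$

The exponent is an affine function of finitely many values of $\omega$, and $\chi$ has bounded support. Hence $p_E$ is bounded and Lipschitz, and

$$H_0\triangleq\sum_E(-1)^{|E|+1}p_E$$

is a perturbation.

Given $m$ times, one of the $m+1$ open intervals $(i+1,i+2)$ contains none of them. Adding $i$ to $E$, or removing it, changes neither the values of $\omega^E$ at those times nor its endpoint. The terms in (3.5) therefore cancel in pairs.

Finally, the left side of (5.16) equals

$$\mathbb E_0[H_0I_x]=\sum_E(-1)^{|E|+1}\,\mathbb E\,I_x(\Xi+\omega^E).$$

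By (5.17), continuity and the compactness of $[-1,1]$, this is at least $1/2$ for all $x$ once $\rho$ is small. ◇

*Proof of (a).* Let $a$ and $f$ be as in Subsection 5.2. After Brownian scaling and multiplication of $H_0$ by a constant, Lemma 5.3 holds for reflection in $[-a,a]$. Let $T=NT_0$, and let $H$ be $\gamma$ times the sum of $H_0$ evaluated on the increments of the $N$ successive pieces of length $T_0$. Here $\gamma=1/(2\|H_0\|_2^2)$.

Conditioning on the other pieces shows that each summand satisfies (3.5). So $H$ satisfies (3.5), and in particular $\mathbb E_0[HB(T)]=0$. Its integrand $g$ is the concatenation of the integrands $\gamma g_0$, and is bounded independently of $N$.

Let $z$ be the reflection of $B$ in $[-a,a]$, started at zero, and use the test process $\varphi(u)=\min(1,T-u)f(z(u))$. By (5.4), $b=-z$ and $\nu=f'(z)$ on $[0,T-1]$. The Markov property and (5.16) give $\mathbb E_0\int_0^Tgz\,du\ge N\gamma/2$. As $N\to\infty$,

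$$\begin{aligned}\mathbb E_0\int_0^T\Big(\nu-\frac12(b+g)^2\Big)du&=\mathbb E_0\int_0^T\Big(f'(z)-\frac12z^2+gz-\frac12g^2\Big)du+O(1)\\&\ge T\kappa+\frac N2\big(\gamma-\gamma^2\|H_0\|_2^2\big)+o(T).\end{aligned}$$

Apply Lemma 3.3 and Proposition 5.2 for fixed $N$, and then let $N\to\infty$. This gives

$$\liminf_{\lambda\downarrow0}\frac{\underline L(\mathcal W_m)}\Lambda\ge\kappa+\frac1{8T_0\|H_0\|_2^2}>\kappa.$$

*Proof of (b).* Under $\pi(w_1,w_2)$, the process $s=1/\theta$ is reflected in an interval $[s_0-h,s_0+h]$, where now

$$2h=\frac{w}{\alpha(1-w_1)(1+w_2)}.$$

It satisfies $ds=dB+(\alpha+(r-\beta)s)\,dt-dA$, with $A$ the minimal regulator. Lemma 3.1 applies with $\tau=\infty$.

Take $H_0$ from Lemma 5.3, and let $\mathbb P=\mathbb P^{h,\varepsilon_0h}$, where $\varepsilon_0=\delta/(2\operatorname{Lip}(H_0))$. For small $w$, this market belongs to $\mathcal W_m$. On block $k$, put $x=(s(t_k)-s_0)/h$, which is independent of $B_k$. The Lipschitz property of the Skorokhod map gives

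$$s(t_k+h^2u)=s_0+h\,z^x(u,B_k)+O(h^2).$$

By (3.4), $\eta=\varepsilon_0g_0+O(h)$. Therefore

$$-\Big(\theta-\frac1{s_0}\Big)\eta=\frac{\varepsilon_0h}{s_0^2}\,g_0z^x+O(h^2).$$

The density of $B_k$ is $1+O(h)$. Conditioning on $x$, applying (5.16) and summing over blocks, we see from (2.2) that the third term in (3.1) is at least $ch$ for small $h$.

Itô's formula for $e^{-\beta t}(s-s_0)^2$ gives

$$2h\,\mathbb E\int_0^\infty e^{-\beta t}|dA|=\frac1\beta+O(h).$$

So the second term in (3.1) is at least $c\lambda/h$. The first term is nonnegative, and $h$ is comparable to $w$. ◇
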